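# OPTIMAL SMOOTHNESS OF PENALTY FUNCTIONS FOR BILEVEL PROGRAMMING WITH A STRONGLY CONVEX, AFFINELY CONSTRAINED LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalizing the lower level constraints of a bilevel program replaces the follower's nonsmooth response by an approximate one. We determine how small the Lipschitz constant of its Jacobian can be, in the worst case, at uniform accuracy $\varepsilon$. The lower level has a smooth strongly convex objective, bounded multipliers and $q$ affine constraints, and each level has at most $n$ variables. Let $d=\min\{n,q,\varepsilon^{-2}\log(2+q\varepsilon^2)\}$. For convex penalties chosen from the constraints alone, the optimal order is $\sqrt d/\varepsilon$ if the constraints do not involve the leader, and $\sqrt d/\varepsilon^3$ if they do. In the first case no other approximation does better. In the second case the optimal order among all approximations is $\sqrt{\min\{n,\log q\}}/\varepsilon^3$. Thus, up to logarithms, such penalties cost $\varepsilon^{-4}$ on large problems, while averaging perturbed responses costs $\varepsilon^{-3}$. The bounds for penalties extend to nonlinear convex constraints with bounded derivatives up to order three, within a factor $\log q$.

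**Keywords** Barrier function, bilevel programming, lower bound, objective penalty function, smoothing.

## 1 Introduction

The subject of this paper is the bilevel program

$$
\begin{aligned}
\text{(BP)}\quad \min_{x\in X,\;y}\quad & f_1(x,y)\\
\text{s.t.}\quad & g_i(x,y)\le 0,\ i\in I,\\
& y\in\operatorname*{argmin}_{y'}\{f(x,y') : h_j(x,y')\le 0,\ j=1,\dots,q\},
\end{aligned}
$$

where $X\subset\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$, $f$ is strongly convex in $y$, and each $h_j$ is convex in $y$. The lower level solution $y_f(x)$ is called the *response*. The constraints $h_j$ are called *fixed* if they do not involve $x$, and *coupled* in general.

A standard approach, used already by Aiyoshi and Shimizu [1], moves the constraints $h_j$ into the follower's objective. Jiang, Meng, Shen and Xu [2] used the quadratic objective penalty

$$Q(f(x,y)-N)+N^2\sum_jQ(h_j(x,y)),\qquad Q(t)=\max\{t,0\}^2, \tag{1}$$

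and in the convex case replaced the follower by the stationarity equation of (1). The aim of such constructions is a differentiable problem that stays close to (BP). For gradient methods the relevant quantity is the Lipschitz constant of the Jacobian of the new response, which governs step sizes and iteration bounds [3]. We call it the *curvature*.

The true response has kinks, and under Slater's condition it need not even be locally Lipschitz [4, 5]. The function (1) keeps the kinks. For $f=\frac12(y-x)^2$, $h=y$ and $N<0$, its minimizer has one-sided slopes $1$ and $1/(1+|N|)$ at $x=0$.

Smoother approximations have therefore been studied [6–9]. For the logarithmic barrier with weight $\eta$ the error is $O(\sqrt{q\eta})$, and the best iteration bound of Jiang, Li, Hong and Zhang [6] for coupled constraints is proportional to $\eta^{-3/2}$. At accuracy $\varepsilon$ this factor is $q^{3/2}\varepsilon^{-3}$. The closest work is that of Pfrommer et al. [9]. They gave a one-dimensional lower bound on the curvature needed to smooth a kink, and showed that for quadratic programs the barrier matches it along a certain direction. That lower bound does not detect the dimension or the number of constraints.

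Some dependence on the dimension is to be expected. Nemirovskii and Semenov [10] and Wells [11] showed that smoothing with uniformly continuous second derivatives can be impossible in Hilbert space, and Wells's example uses an orthant, as ours do. Kornowski and Shamir [12] proved dimension-dependent bounds for smoothing scalar functions with few oracle calls.

We ask for the best curvature that any convex penalty can achieve, and whether penalties are the best way to achieve it. For affine constraints, under the bounds on data and multipliers stated in Section 2, the worst-case orders are as follows. Here $n_1,n_2\le n$ and $d=\min\{n,q,\varepsilon^{-2}\log(2+q\varepsilon^2)\}$.

| Constraints | Best convex penalty chosen from the constraints | Best approximation of any kind |
|---|---|---|
| fixed | $\sqrt d/\varepsilon$ | $\sqrt d/\varepsilon$ |
| coupled | $\sqrt d/\varepsilon^3$ | $\sqrt{\min\{n,\log q\}}/\varepsilon^3$ |

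All four entries are sharp up to constants. No linear independence condition, strict complementarity or Hoffman constant is involved.

For $n=q=\lceil\varepsilon^{-2}\rceil$, the second row reads $\varepsilon^{-4}$ against $\varepsilon^{-3}\sqrt{\log(1/\varepsilon)}$. So penalization itself, and not a poor choice of penalty, loses a power of $\varepsilon$. The loss occurs with a single leader variable, and objective penalties of the form (1) do not avoid it. We also show that the logarithmic barrier can lose a further factor $q$.

The upper bounds combine Gaussian smoothing [13], Moreau's characterization of proximal maps [14], and Maurey's sampling argument as used in convex aggregation [15, 16]. The main lower bound rests on a differential inequality that every penalty must satisfy. Section 2 states the result, Section 3 constructs the approximations, and Section 4 proves their optimality.

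## 2 Accuracy and Curvature of Penalty Functions for (BP)

Vectors carry the Euclidean norm and derivatives the operator norm. For a map $T$ on an open convex set, $\mathcal L(T)$ denotes the Lipschitz constant of $DT$, with $\mathcal L(T)=\infty$ if $T$ is not $C^1$.

Fix $\kappa\ge4$. The letters $c,C$ denote positive constants depending only on $\kappa$, and $\asymp$ means equality up to such constants. The set $X$ is nonempty, open and convex. We use three assumptions.

**(A1)** Each $h_j$ is $C^3$ on $\mathbb R^{n_1}\times\mathbb R^{n_2}$ and convex in $y$, and its derivatives of orders one to three have norm at most $\kappa$.

**(A2)** The gradient $G=\nabla_yf$ exists and is $C^1$ on $\mathbb R^{n_1}\times\mathbb R^{n_2}$, with $D_yG\succeq\kappa^{-1}I$, $\|DG\|\le\kappa$ and $\mathcal L(G)\le\kappa$.

**(A3)** For each $x\in X$, the lower level has a KKT pair $(y,\lambda)$ with $|y|\le\kappa$ and $\sum_j\lambda_j\le1$.

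Slater's condition bounds the multipliers on compact sets of $x$, and rescaling $h$ makes the bound equal to one. Given $(X,h)$ satisfying (A1), we call $f$ *admissible* if (A2) and (A3) hold. In that case $y_f(x)$ minimizes $f(x,\cdot)+p(x,\cdot)$, where

$$p=\max\{0,h_1,\dots,h_q\},$$

because $p\ge\sum_j\lambda_jh_j$ with equality at $y_f(x)$.

A *penalty* is any function $\psi(x,y)$ with values in $\mathbb R\cup\{+\infty\}$ that is proper, lower semicontinuous and convex in $y$ for each $x\in X$. This includes exterior penalties and barriers. Its response is

$$y_f^\psi(x)=\operatorname*{argmin}_y\{f(x,y)+\psi(x,y)\}.$$

We call $\psi$ *$\varepsilon$-accurate* if $|y_f^\psi-y_f|\le\varepsilon$ on $X$ for every admissible $f$. Define

$$L_{\rm pen}=\inf_{\psi\ \varepsilon\text{-accurate}}\ \sup_f\ \mathcal L(y_f^\psi),\qquad
L_{\rm any}=\sup_f\ \inf_{T:\ \sup_X|T-y_f|\le\varepsilon}\mathcal L(T),$$

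where $f$ ranges over the admissible objectives. The penalty may depend on $X,h,\varepsilon,\kappa$ in any way, while $T$ may also depend on $f$. Clearly $L_{\rm any}\le L_{\rm pen}$.

**Theorem 2.1** *Let $n\ge2$, $q\ge10$ and $0<\varepsilon\le1/3000$. Put*

$$d=\min\{n,q,\varepsilon^{-2}\log(2+q\varepsilon^2)\},\quad d'=\min\{n,q,\varepsilon^{-2}\log^2q\},\quad r=\min\{n,\log q\}.$$

*Consider all $(X,h)$ satisfying* (A1) *with $n_1,n_2\le n$ and at most $q$ constraints.*

(i) *Over fixed affine constraints, $\sup L_{\rm pen}\asymp\sup L_{\rm any}\asymp\sqrt d/\varepsilon$.*

(ii) *Over constraints affine in $(x,y)$, $\sup L_{\rm pen}\asymp\sqrt d/\varepsilon^3$ and $\sup L_{\rm any}\asymp\sqrt r/\varepsilon^3$.*

(iii) *For nonlinear constraints, $L_{\rm pen}\le C\sqrt{d'}/\varepsilon$ in the fixed case and $L_{\rm pen}\le C\sqrt{d'}/\varepsilon^3$ in the coupled case.*

By (i) and (ii), the bounds in (iii) are sharp when $\min\{n,q\}\le\varepsilon^{-2}$, and are always sharp within a factor $C\log q$. The theorem follows from Theorems 3.4, 3.5, 4.3 and 4.4.

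**Remark 2.2** These quantities control the leader's objective. If $|\nabla f_1|\le\kappa$ and $\mathcal L(f_1)\le\kappa$, then $f_1(x,T(x))$ has error at most $\kappa\varepsilon$ and curvature at most $\kappa(1+\operatorname{Lip}(T)^2+\mathcal L(T))$. In our constructions the bound on $\mathcal L(T)$ dominates.

Conversely, append a follower variable $y_0$ that appears in neither the constraints nor the penalty, and let $f_1=y_0$. For a unit vector $e$, add $\frac12(y_0-\langle e,y\rangle)^2$ to $f$. This replaces $\kappa$ by at most $3\kappa$, and the leader's penalized objective becomes $\langle e,y_f^\psi(x)\rangle$. Hence a penalty that is accurate and smooth for this one leader objective, for all follower objectives, is accurate and smooth for the whole response.

## 3 Optimal Penalty Functions for the Lower Level Problem

It suffices to reach accuracy $C\varepsilon$ for $\varepsilon\le1/(4\kappa)$, since replacing $\varepsilon$ by $c\varepsilon$ changes the claimed bounds only by constants. By repeating constraints we may assume that there are exactly $q$.

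For a proper lower semicontinuous convex function $\varphi$, write

$$\operatorname{prox}_\varphi(z)=\operatorname*{argmin}_w\{\varphi(w)+\tfrac12|w-z|^2\}.$$

We use the following standard facts.

- Both $\operatorname{prox}_\varphi$ and $I-\operatorname{prox}_\varphi$ are firmly nonexpansive, that is, they satisfy $|Sz-Sz'|^2\le\langle Sz-Sz',z-z'\rangle$.
- A map is a proximal map if and only if it is nonexpansive and is the gradient of a convex function [14].
- If $F$ is $\kappa^{-1}$-strongly convex, $y$ minimizes $F$ and $y'$ minimizes another function $F'$, then

$$|y-y'|^2\le4\kappa\sup|F-F'|. \tag{2}$$

The first lemma reduces all objectives to a single quadratic one.

**Lemma 3.1** *Let $P=\operatorname{prox}_{\tilde p}$ and $S=\operatorname{prox}_{\tilde\psi}$ satisfy $\sup|P-S|\le\delta$ and $\mathcal L(S)\le K$. Let $\tilde f(a,w)$ satisfy* (A2)*, with parameter $a$ and variable $w$. Let $w_0(a)$ and $w(a)$ minimize $\tilde f(a,\cdot)+\tilde p$ and $\tilde f(a,\cdot)+\tilde\psi$, respectively. Then*

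$$\sup|w-w_0|\le C\delta,\qquad \operatorname{Lip}(w)\le C,\qquad \mathcal L(w)\le C(1+K).$$

*Proof* Let $G=\nabla_w\tilde f$ and $z=w-G(a,w)$, so that $w=S(z)$. Put $w'=P(z)$. Then $|w-w'|\le\delta$, and

$$G(a,w')+z-w'=G(a,w')-G(a,w)+w-w'$$

is a subgradient of $\tilde f(a,\cdot)+\tilde p$ at $w'$ of norm at most $(\kappa+1)\delta$. Strong convexity gives $|w'-w_0|\le\kappa(\kappa+1)\delta$, which proves the first bound. Strong convexity also gives $\operatorname{Lip}(w)\le\kappa^2$.

The continuous map $z(a)$ solves

$$\Theta(a,z):=z-S(z)+G(a,S(z))=0.$$

With $A=DS$ and $H=D_wG$ we have $D_z\Theta=I-A+HA$. Let $v=D_z\Theta\,e$. Firm nonexpansiveness gives $\langle(I-A)e,Ae\rangle\ge0$, so $\langle v,Ae\rangle\ge\kappa^{-1}|Ae|^2$. Therefore $|Ae|\le\kappa|v|$ and $|e|\le(1+\kappa+\kappa^2)|v|$.

Thus $\|(D_z\Theta)^{-1}\|\le C$, and the implicit function theorem gives $Dz=-(D_z\Theta)^{-1}D_a\Theta$. Since $D\Theta$ is bounded by $C$ and is $C(1+K)$-Lipschitz, the same holds for $Dz$, and then for the derivative of $w=S\circ z$. ∎

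In the next two lemmas $w$ has dimension at most $2n$, and

$$\tilde p(w)=\max_{0\le j\le q}\tilde h_j(w)+\gamma|w|^2,\qquad P=\operatorname{prox}_{\tilde p}. \tag{3}$$

Here $\gamma\ge0$, each $\tilde h_j$ is $C^3$ with derivatives of orders one to three bounded by $\kappa$, and each $\tilde h_j+\gamma|w|^2$ is convex. The letter $\xi$ denotes a standard Gaussian vector.

**Lemma 3.2** *For $\sigma>0$, the map $S(z)=\mathbb E\,P(z+\sigma\xi)$ is the proximal map of a proper lower semicontinuous convex function $\tilde\psi$. It satisfies $\mathcal L(S)\le1/\sigma$ and $\sup|S-P|\le\sigma\sqrt{2n}$. If the $\tilde h_j$ are affine, $\gamma=0$ and $\sigma=\varepsilon/\sqrt d$, then $\sup|S-P|\le C\varepsilon$.*

*Proof* Averaging preserves both nonexpansiveness and the property of being the gradient of a convex function. Hence $S$ is a proximal map. Gaussian integration by parts gives

$$D^2S(z)[e,e']=\sigma^{-1}\,\mathbb E\big[\langle\xi,e\rangle\,DP(z+\sigma\xi)e'\big],$$

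so $\mathcal L(S)\le1/\sigma$. Also $|S-P|\le\sigma\mathbb E|\xi|\le\sigma\sqrt{2n}$.

In the affine case, $\bar P=I-P$ takes values in the convex hull of the vectors $\nabla\tilde h_j$. Fix $z$ and put $\Delta=\bar P(z+\sigma\xi)-\bar P(z)$. Then

$$S(z)-P(z)=-\mathbb E\Delta,\qquad |\Delta|^2\le\sigma\langle\xi,\Delta\rangle.$$

Since $\Delta$ lies in a fixed subspace of dimension at most $\min\{2n,q\}$, we obtain

$$\mathbb E|\Delta|^2\le\sigma^2\min\{2n,q\}. \tag{4}$$

Moreover, $\Delta$ is a convex combination of the $q+1$ fixed vectors $\nabla\tilde h_j-\bar P(z)$, each of norm at most $2\kappa$. Let $\ell=\lceil\varepsilon^{-2}\rceil$, and let $\mathcal M$ be the set of averages of $\ell$ of these vectors, with repetition allowed. Then

$$\log|\mathcal M|\le\log\binom{q+\ell}{\ell}\le C\varepsilon^{-2}\log(2+q\varepsilon^2).$$

For fixed $\xi$, sample $\ell$ of the vectors independently according to the weights of $\Delta$. Their average has mean $\Delta$ and second moment at most $|\Delta|^2+4\kappa^2/\ell$. Consequently

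$$|\Delta|^2\le2\sigma\langle\xi,\Delta\rangle-|\Delta|^2\le\max_{v\in\mathcal M}\{2\sigma\langle\xi,v\rangle-|v|^2\}+4\kappa^2\varepsilon^2.$$

For each $v$ we have $\mathbb E\exp\big((2\sigma\langle\xi,v\rangle-|v|^2)/(2\sigma^2)\big)=1$. By Jensen's inequality, the maximum has expectation at most $2\sigma^2\log|\mathcal M|$. Together with (4), this gives $\mathbb E|\Delta|^2\le C(\sigma^2d+\varepsilon^2)\le C\varepsilon^2$. ∎

For nonlinear constraints we also use two classical smooth maxima, of exponential and barrier type [17, 18]. For $s\in\mathbb R^{q+1}$ let

$$
\begin{aligned}
\Psi_1(s)&=\eta\log\sum_je^{s_j/\eta}, &&\text{with }\eta=\varepsilon^2/\log(q+1),\\
\Psi_2(s)&=\min_{t>\max_js_j}\Big\{t-\eta\sum_j\log(t-s_j)\Big\}, &&\text{with }\eta=\varepsilon^2/(q+1).
\end{aligned}
$$

**Lemma 3.3** *For $i=1,2$, the function $\tilde\psi(w)=\Psi_i(\tilde h(w))+\gamma|w|^2$ is convex, and $S=\operatorname{prox}_{\tilde\psi}$ satisfies $\sup|S-P|\le\varepsilon$. Moreover, $\mathcal L(S)\le C\varepsilon^{-2}\log q$ for $i=1$, and $\mathcal L(S)\le C\sqrt q/\varepsilon$ for $i=2$.*

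*Proof* In both cases $\lambda=\nabla\Psi_i(s)$ is a probability vector, and

$$\max_js_j-\langle\lambda,s\rangle\le\varepsilon^2. \tag{5}$$

For $\Psi_1$ this is the entropy bound. For $\Psi_2$ it follows from $\lambda_j(t-s_j)=\eta$.

For $e\in\mathbb R^{q+1}$ put $\bar e_j=e_j-\sum_l\lambda_l^ie_l/\sum_l\lambda_l^i$, where the superscripts are powers. Differentiation gives

$$D^2\Psi_i[e,e']=\eta^{-1}\sum_j\lambda_j^i\,\bar e_j\bar e'_j,\qquad
D^3\Psi_i[e,e',e'']=i\,\eta^{-2}\sum_j\lambda_j^{2i-1}\,\bar e_j\bar e'_j\bar e''_j. \tag{6}$$

Write $|e|_\Psi^2=D^2\Psi_i[e,e]$, so that $|e|_\Psi\le\eta^{-1/2}\|e\|_\infty$. With $J=D\tilde h$, convexity of the functions $\tilde h_j+\gamma|w|^2$ gives $\nabla^2\tilde\psi\succeq J^\top\nabla^2\Psi_iJ\succeq0$.

Let $w=S(z)$ and $\lambda=\nabla\Psi_i(\tilde h(w))$. Then $w$ minimizes

$$F_\lambda=\tfrac12|\cdot-z|^2+\sum_j\lambda_j\tilde h_j+\gamma|\cdot|^2,$$

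which lies below $F=\frac12|\cdot-z|^2+\tilde p$. Both functions are $1$-strongly convex. Hence (5) gives $|w-P(z)|^2\le F(w)-F_\lambda(w)\le\varepsilon^2$.

Put $H=I+\nabla^2\tilde\psi(w)$. For unit vectors $e_1,e_2,e_3$ and $v_l=H^{-1}e_l$,

$$\langle D^2S[e_1,e_2],e_3\rangle=-D^3\tilde\psi[v_1,v_2,v_3].$$

Since $\langle Hv_l,v_l\rangle\le1$, we have $|v_l|\le1$, $|Jv_l|_\Psi\le1$ and $\|Jv_l\|_\infty\le\kappa$. The chain rule gives

$$|D^3\tilde\psi[v_1,v_2,v_3]|\le\kappa+3\kappa\eta^{-1/2}+|D^3\Psi_i[Jv_1,Jv_2,Jv_3]|.$$

By (6), the last term is at most $2\kappa/\eta$ for $i=1$, and at most $2\eta^{-1/2}$ for $i=2$. ∎

The lemmas lead to the following construction. For coupled constraints, it gives the follower a rescaled copy $u$ of the leader's variable.

**Smooth Penalty Construction**

**Step 1** For fixed constraints, put $w=y$, $\tilde h_j=h_j$ and $\gamma=0$. For coupled constraints, put $w=(u,y)$ and $\tilde h_j(w)=h_j(\varepsilon u,y)$, with $\gamma=0$ in the affine case and $\gamma=\kappa\varepsilon$ otherwise. Put $\tilde h_0=0$ and define $\tilde p$ by (3).

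**Step 2** For affine constraints, take $\tilde\psi$ from Lemma 3.2 with $\sigma=\varepsilon/\sqrt d$. Otherwise use Lemma 3.2 with $\sigma=\varepsilon/\sqrt n$, or one of the two functions of Lemma 3.3, whichever has the smallest curvature bound.

**Step 3** For fixed constraints, put $\psi=\tilde\psi$. For coupled constraints, put

$$\psi(x,y)=\min_u\Big\{\tfrac12|u-x/\varepsilon|^2-\gamma|u|^2+\tilde\psi(u,y)\Big\}. \tag{7}$$

**Theorem 3.4** *Under* (A1)*, the construction gives a $C\varepsilon$-accurate penalty. For affine constraints and every admissible $f$, we have $\mathcal L(y_f^\psi)\le C\sqrt d/\varepsilon$ in the fixed case and $\mathcal L(y_f^\psi)\le C\sqrt d/\varepsilon^3$ in the coupled case. For nonlinear constraints the same bounds hold with $d'$ in place of $d$.*

*Proof* In the coupled case, (A1) implies

$$D^2\tilde h_j[(e,e'),(e,e')]\ge-\kappa\varepsilon^2|e|^2-2\kappa\varepsilon|e||e'|\ge-2\kappa\varepsilon(|e|^2+|e'|^2).$$

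So the hypotheses following (3) hold in all cases. Step 2 yields $\sup|S-P|\le C\varepsilon$ and $\mathcal L(S)\le K$, where $K=C\sqrt d/\varepsilon$ or $K=C\sqrt{d'}/\varepsilon$. For fixed constraints, Lemma 3.1 completes the proof.

For coupled constraints, $\gamma\le1/4$. The expression in braces in (7) is therefore a strongly convex quadratic in $u$ plus a proper lower semicontinuous convex function of $(u,y)$. It follows that $\psi$ is a penalty. The function

$$\tilde f((x,a),(u,y))=f(x,y)+\tfrac12|u-a|^2-\gamma|u|^2$$

satisfies (A2). Let $Y(x,a)$ and $Y_0(x,a)$ be the $y$-components of the minimizers of $\tilde f+\tilde\psi$ and $\tilde f+\tilde p$. Lemma 3.1 gives

$$\sup|Y-Y_0|\le C\varepsilon,\qquad\operatorname{Lip}(Y)\le C,\qquad\mathcal L(Y)\le CK. \tag{8}$$

Since $y_f^\psi(x)=Y(x,x/\varepsilon)$, we obtain $\operatorname{Lip}(y_f^\psi)\le C/\varepsilon$ and $\mathcal L(y_f^\psi)\le CK/\varepsilon^2$.

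It remains to check the accuracy. As $p$ is $\kappa$-Lipschitz,

$$0\le p(\varepsilon a,y)-\min_u\{\tfrac12|u-a|^2+p(\varepsilon u,y)\}\le\kappa^2\varepsilon^2/2.$$

By (2) and (8), for all $(x,a)$,

$$\Big|Y(x,a)-\operatorname*{argmin}_y\{f(x,y)+\gamma|y|^2+p(\varepsilon a,y)\}\Big|\le C\varepsilon. \tag{9}$$

For $x\in X$ and $a=x/\varepsilon$, the function minimized in (9) has the subgradient $2\gamma y_f(x)$ at $y_f(x)$. Its minimizer is thus within $2\gamma\kappa^2\le C\varepsilon$ of $y_f(x)$. ∎

For coupled constraints one can do better by averaging the responses of perturbed followers, in the manner of perturbed optimizers [19].

**Theorem 3.5** *Let the constraints be affine in $(x,y)$ and satisfy* (A1)*, and let $f$ be admissible. With $Y$ as above and $\omega=\varepsilon/\sqrt r$, the map*

$$T(x)=\mathbb E\,Y(x,x/\varepsilon+\omega\xi)$$

*satisfies $\sup_X|T-y_f|\le C\varepsilon$ and $\mathcal L(T)\le C\sqrt r/\varepsilon^3$.*

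*Proof* We have

$$\sup_y|p(x+\varepsilon\omega\xi,y)-p(x,y)|\le\varepsilon\omega\max_j|\langle\nabla_xh_j,\xi\rangle|.$$

The right side has expectation at most $\varepsilon\omega\kappa\min\{\sqrt n,\sqrt{2\log(2q)}\}\le C\varepsilon^2$. The error bound follows from (2), from (9) with $\gamma=0$, and from Jensen's inequality.

Let $V(x,a)=\mathbb E\,Y(x,a+\omega\xi)$. By (8), $DV$ is $C\sqrt d/\varepsilon$-Lipschitz in $x$. Since $DY$ is bounded, Gaussian integration by parts shows that $DV$ is $C/\omega$-Lipschitz in $a$. As $T(x)=V(x,x/\varepsilon)$,

$$\mathcal L(T)\le\frac C\varepsilon\Big(\frac{\sqrt d}\varepsilon+\frac1{\varepsilon\omega}\Big)\le\frac{C\sqrt r}{\varepsilon^3}.$$

The last step uses $d\le2r/\varepsilon^2$. ∎

## 4 Lower Bounds with Affine Constraints at the Lower Level

Let $n,q,\varepsilon$ be as in Theorem 2.1. For an integer $k\ge1$ put

$$R=60\varepsilon,\qquad\theta=50R\le1,\qquad\tau=R/\sqrt k,\qquad Z=(-\tau,\tau)^k.$$

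The cube $Z$ carries the uniform probability measure. We write $z_-$ for the vector with coordinates $\min\{z_i,0\}$.

The first lemma shows that the errors made in smoothing $k$ kinks add up, even for approximations that mix the coordinates.

**Lemma 4.1** *Let $T:Z\to\mathbb R^k$ be continuous with $|T(z)-z_-|\le\varepsilon$ on $Z$. Let $U\subset Z$ have probability at least $1/2$. Then for some $z\in U$ and some $i$, the restriction of $T_i$ to the $i$-th coordinate segment of $Z$ through $z$ has curvature greater than $1/(2\tau)$. In particular, $\mathcal L(T)\ge\sqrt k/(120\varepsilon)$.*

*Proof* Suppose not. Fix $i$ and a segment in direction $i$ through a point of $U$. Parametrize it by $t\in(-\tau,\tau)$, and let $e(t)=T_i-\min\{t,0\}$ on it.

Take second differences with step $\tau/2$ at a point $|t|<\tau/4$. The second difference of $\min\{t,0\}$ has absolute value at least $\tau/4$, and that of $T_i$ has absolute value at most $\tau/8$. By the Cauchy–Schwarz inequality,

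$$e(t-\tau/2)^2+e(t)^2+e(t+\tau/2)^2\ge\tau^2/384.$$

The three arguments range over disjoint intervals of length $\tau/2$. Hence the mean of $e^2$ on the segment is at least $\tau^2/1536$. Averaging over the segments and summing over $i$ gives

$$\varepsilon^2\ge\mathbb E|T(z)-z_-|^2\ge\frac{k\tau^2}{3072}=\frac{3600}{3072}\,\varepsilon^2,$$

a contradiction. ∎

Next we describe an orthant by constraints whose multipliers are small.

**Lemma 4.2** *Let $k=b\rho$, where $b,\rho$ are positive integers. There is a set $\mathcal V$ of at most $b8^\rho$ nonnegative vectors in $\mathbb R^k$, each of norm at most $2$, with the following properties.*

(i) *The inequalities $\langle a,v\rangle\le0$, $a\in\mathcal V$, are together equivalent to $v\le0$.*

(ii) *Every $g\ge0$ can be written as $\sum_a\lambda_aa$ with $\lambda\ge0$ and $\sum_a\lambda_a\le\sqrt b\,|g|$, using only vectors whose support is contained in that of $g$.*

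*Proof* Split the coordinates into $b$ blocks of size $\rho$. Let $\mathcal V$ consist of the vectors $m/\sqrt\rho$, where $m\ne0$ is a nonnegative integer vector supported in one block and $|m|\le2\sqrt\rho$. Such an $m$ has coordinate sum at most $2\rho$, so each block contributes at most $\binom{3\rho}\rho\le8^\rho$ vectors. Property (i) holds because $\mathcal V$ contains a positive multiple of each coordinate vector.

Let $g'\ne0$ be the part of $g$ in one block. The vector $\sqrt\rho\,g'/|g'|$ is a convex combination of the vectors obtained by rounding each coordinate up or down. These have norm at most $2\sqrt\rho$ and no larger support. Thus $g'$ has a representation of total weight at most $|g'|$. Summing over the blocks and applying the Cauchy–Schwarz inequality proves (ii). ∎

Unless stated otherwise, we choose

$$b=\min\Big\{n-1,\Big\lfloor\frac{q-2}8\Big\rfloor,\lfloor\theta^{-2}\rfloor\Big\},\qquad
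\rho=\min\Big\{\Big\lfloor\frac{n-1}b\Big\rfloor,\Big\lfloor\log_8\frac{q-2}b\Big\rfloor\Big\}.$$

Both numbers are at least one, and

$$k\le n-1,\qquad|\mathcal V|\le q-2,\qquad\sqrt b\le1/\theta,\qquad k\ge cd. \tag{10}$$

To check the last inequality, note that $k\ge c\min\{n,q\}$ unless both minima are attained by their last entries. In that case $b\ge c\varepsilon^{-2}$ and $(q-2)/b\ge\max\{8,q\varepsilon^2\}$, so $\rho\ge c\log(2+q\varepsilon^2)$.

**Theorem 4.3** *Among the systems of Theorem* 2.1 *there is a fixed affine system with $L_{\rm any}\ge c\sqrt d/\varepsilon$, and a coupled affine system with $L_{\rm any}\ge c\sqrt r/\varepsilon^3$.*

*Proof* For the first claim, take $X=Z$, $f=\frac12|y-x|^2$ and the constraints $\langle a,y\rangle\le0$, $a\in\mathcal V$. The response is $x_-$. By Lemma 4.2 and (10) it has multipliers with sum at most $\sqrt b\,R\le1$, so $f$ is admissible. Lemma 4.1 gives the bound.

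For the second claim, take $b=1$ and $k=\rho=\min\{n-1,\lfloor\log_8(q-2)\rfloor\}$, so that $k\ge cr$. Let $X=\theta Z$ and $f=\frac12|y|^2$, with constraints

$$\langle a,\theta y-x\rangle\le0,\qquad a\in\mathcal V.$$

The response is $(x/\theta)_-$, and it has multipliers with sum at most $R/\theta\le1$. If $T$ approximates it within $\varepsilon$, then Lemma 4.1 applied to $z\mapsto T(\theta z)$ gives $\theta^2\mathcal L(T)\ge\sqrt k/(120\varepsilon)$. ∎

We now prove the bound that is specific to penalties. A coupled constraint forces one follower coordinate to move at speed $1/\theta$. A suitable Hessian of the objective redirects this motion across any chosen kink of the orthant. The penalty does not know that Hessian, so it must handle all these directions at once.

**Theorem 4.4** *Among the systems of Theorem* 2.1 *there is a coupled affine system with $n_1=1$ and $L_{\rm pen}\ge c\sqrt d/\varepsilon^3$. The bound holds even if only quadratic objectives are considered.*

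*Proof* Denote the leader's variable by $s$, let $X=(-\theta R,\theta R)$, and let $y=(u,v)\in\mathbb R\times\mathbb R^k$. The constraints are

$$\theta u-s\le0,\qquad s-\theta u\le0,\qquad\langle a,v\rangle\le0\quad(a\in\mathcal V).$$

*Step 1: A family of admissible objectives.* Consider

$$f(s,y)=\tfrac12\langle(I+W)y,y\rangle-\langle z(s),y\rangle, \tag{11}$$

where $W$ is symmetric with $\|W\|\le1/2$, and $z$ is affine with $|z'|\le1$ and $|z|\le4R$ on $X$. Condition (A2) holds.

At the feasible point $y^0=(s/\theta,0)$, the gradient $\nabla_yf$ has norm at most $11R/2$. Strong convexity gives $|y_f-y^0|\le11R$. Hence $|y_f|\le12R$ and $|\nabla_yf(s,y_f)|\le22R$. By Lemma 4.2 there are multipliers with sum at most $22R(\theta^{-1}+\sqrt b)\le44R/\theta<1$. So (11) is admissible.

Let $\psi$ be a penalty whose response has error at most $\varepsilon$ and curvature at most $L<\infty$ for every objective (11). Put

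$$B(s,\zeta)=\operatorname{prox}_{\psi(s,\cdot)}(\zeta),\qquad\Omega=\{\zeta=(\zeta_u,\zeta_v):|\zeta|<2R\}.$$

Taking $W=0$ and $z\equiv\zeta$ shows that on $X\times\Omega$,

$$\big|B(s,\zeta)-\big(s/\theta,(\zeta_v)_-\big)\big|\le\varepsilon,\qquad|B|\le4R. \tag{12}$$

*Step 2: Regularity of $B$.* For $(s_0,\zeta_0)\in X\times\Omega$ and $|w|\le1$, take $W=0$ and $z(s)=\zeta_0+(s-s_0)w$. This shows that $s\mapsto B(s,z(s))$ has curvature at most $L$. Since $B$ is nonexpansive in $\zeta$, it is also jointly continuous.

It follows that the distributional second derivative of $B$ in each direction $(1,w)$, $|w|\le1$, is bounded. The tensors $(1,w)\otimes(1,w)$ span the symmetric tensors, so all second distributional derivatives are bounded. Therefore $B$ is $C^1$ on $X\times\Omega$, and $DB$ is Lipschitz and differentiable almost everywhere.

*Step 3: A differential inequality.* Let $\beta=|\partial_sB|$. We claim that almost everywhere on $X\times\Omega$,

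$$|\nabla_\zeta(\beta^2)|\le5L,\qquad\beta^2\,|D^2_{\zeta\zeta}B[e,e]|\le27L\quad\text{for all }|e|=1. \tag{13}$$

Fix a point $(s_0,\zeta_0)$ where $DB$ is differentiable. Both inequalities are trivial if $\beta=0$, so assume $\beta>0$. Let $|w|\le\beta/3$ and put

$$\dot y=\partial_sB+D_\zeta B\,w.$$

Then $|\dot y|\ge2\beta/3\ge2|w|$. So there is a symmetric $W$, a multiple of a reflection, with $\|W\|\le1/2$ and $W\dot y=-w$.

Use this $W$ in (11), with the constant $z=\zeta_0+WB(s_0,\zeta_0)$. By (12), $|z|\le4R$. The penalized response $y(s)$ is characterized by

$$y(s)=B(s,\zeta(s)),\qquad\zeta(s)=z-Wy(s).$$

By uniqueness, $\zeta(s_0)=\zeta_0$. Differentiating at $s_0$ gives $(I+D_\zeta B\,W)y'(s_0)=\partial_sB$. The matrix is invertible and $\dot y$ solves this equation. Hence $y'(s_0)=\dot y$ and $\zeta'(s_0)=w$.

For $s$ near $s_0$,

$$\big[DB(s,\zeta(s))-DB(s_0,\zeta_0)\big](1,w)=\big(I+D_\zeta B(s,\zeta(s))W\big)\big(y'(s)-y'(s_0)\big).$$

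The right side has norm at most $\frac32L|s-s_0|$. Dividing by $|s-s_0|$ and letting $s\to s_0$, we obtain

$$\big|\partial_s^2B+2D_\zeta\partial_sB\,w+D^2_{\zeta\zeta}B[w,w]\big|\le\tfrac32L\qquad\text{for all }|w|\le\beta/3.$$

Comparing $w=0$ and $w=\pm\beta e/3$ gives

$$\beta\,|D_\zeta\partial_sB\,e|\le\tfrac94L,\qquad\beta^2\,|D^2_{\zeta\zeta}B[e,e]|\le27L.$$

This proves (13). Since $DB$ is Lipschitz, Fubini's theorem and continuity give two consequences.

(a) For every $s\in X$, the function $\beta^2(s,\cdot)$ is $5L$-Lipschitz on $\Omega$.

(b) For $\alpha>0$, the map $B$ has curvature at most $27L/\alpha$ on every segment with fixed $s$ that lies in the open set $\{\beta^2>\alpha\}$.

*Step 4: Concentration.* Let $\zeta=(0,\zeta_v)$ with $\zeta_v$ uniform on $Z$. By (12), $\int_X\beta(s,\zeta)\,ds\ge2R-2\varepsilon>R$ for every such $\zeta$. Since $X$ has length $2\theta R$, there is $s\in X$ with $\mathbb E\beta\ge1/(2\theta)$. Fix this $s$. Then $\mathbb E\beta^2\ge1/(4\theta^2)$.

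The Poincaré inequality on the cube states that $\operatorname{Var}\varphi\le(2\tau/\pi)^2\,\mathbb E|\nabla\varphi|^2$ for Lipschitz $\varphi$, in every dimension [20]. By (a), the standard deviation of $\beta^2$ is at most $5L\tau$. Chebyshev's inequality gives a set $U\subset Z$ of probability at least $3/4$ on which $\beta^2\ge1/(4\theta^2)-10L\tau$. By (a) again,

$$\beta^2\ge\frac1{4\theta^2}-20L\tau$$

on every coordinate segment of $Z$ that meets $U$.

Suppose that $L\le1/(500\tau\theta^2)$. Then $\beta^2>1/(5\theta^2)$ on all these segments. By (b), the curvature of $B$ on each of them is at most $135L\theta^2<1/(2\tau)$. In view of (12), this contradicts Lemma 4.1 for the $v$-component of $B(s,(0,\cdot))$. Therefore

$$L>\frac1{500\tau\theta^2}=\frac{\sqrt k}{500R\theta^2}\ge\frac{c\sqrt d}{\varepsilon^3}.\qquad∎$$

This completes the proof of Theorem 2.1. The lower bounds also apply to objective penalties, including (1) and its variants with a smoother convex $Q$.

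**Corollary 4.5** *Let $\psi$ be a penalty, and let $\phi:\mathbb R\to\mathbb R$ be convex and differentiable with $\phi'(t_0)>0$ for some $t_0$. Suppose that, for every admissible $f$, the minimizer of $\phi(f(x,\cdot))+\psi(x,\cdot)$ is unique for all $x\in X$, is within $\varepsilon$ of $y_f(x)$, and has curvature at most $L$. Then $L\ge L_{\rm pen}$.*

*Proof* Let $\psi_0=\psi/\phi'(t_0)$, and let $f$ be admissible. Conditions (A2) and (A3) involve only $\nabla_yf$, so adding any function of $x$ preserves admissibility. Choose such a modification $\hat f$ with $\hat f(x,y_f^{\psi_0}(x))=t_0$ on $X$. By convexity,

$$\phi(\hat f)+\psi\ge\phi(t_0)+\phi'(t_0)\,(\hat f-t_0+\psi_0).$$

Equality holds at $y_f^{\psi_0}(x)$, which minimizes the right side. So $y_f^{\psi_0}$ is the response of the objective penalty for $\hat f$. It therefore has error at most $\varepsilon$ and curvature at most $L$. ∎

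**Remark 4.6** The lower bounds do not come from a failure of Slater's condition. In any of the three systems, add a follower variable $t$, use the constraints $h_j\le t$ and $t\ge0$, and add $\frac12(t+1)^2$ to the objective. The response on $X$ becomes $(y_f,0)$, with multiplier sum one. The point $(y,t)=(0,3)$ satisfies all constraints with margin at least one whenever $|x|\le1$.

An approximation for the new system gives one for the old system by dropping $t$. A penalty gives one by minimizing $\psi+\frac12(t+1)^2$ over $t$. Hence the bounds persist, at the cost of one more variable and one more constraint.

**Example 1** The lower level of [2, Example 3] is the projection of $x$ onto the box $[0,15]^2$. Consider the same problem in dimension $k$, with $X$ containing the open unit ball. On $Z$ the response is $x-x_-$. By Lemma 4.1, every $\varepsilon$-approximation has curvature at least $\sqrt k/(120\varepsilon)$. So the square root of the dimension is already unavoidable for simple bounds.

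**Example 2** Put $\varepsilon'=\varepsilon\sqrt{2/(q-2)}$, and define $R$ and $\theta$ using $\varepsilon'$ in place of $\varepsilon$. For $|x|<\theta R$, consider the lower level

$$\min_{u,v,t}\ \tfrac12\big(|v|^2+u^2+(t+1)^2\big)\quad\text{s.t.}\quad v\le0,\quad t\ge0,\quad t\ge\theta u-x,$$

where $v\in\mathbb R^{q-2}$. Its response is $v=0$, $t=0$, $u=(x/\theta)_-$.

The logarithmic barrier with weight $\eta$ gives $v_i=-\sqrt\eta$, so accuracy $\varepsilon$ forces $\eta\le\varepsilon^2/(q-2)$. The $(u,t)$ block has duality gap $2\eta$, so its error is at most $\sqrt{2\eta}\le\varepsilon'$. Lemma 4.1 with $k=1$ then gives curvature at least

$$c/\varepsilon'^3\ge c\,q^{3/2}/\varepsilon^3.$$

By the proof of Theorem 3.4, the penalty (7) built from $\Psi_2$ achieves $C\sqrt q/\varepsilon^3$ on the same problem.

These results concern the smoothness of the penalized problem. They are not lower bounds on the running time of arbitrary algorithms, and we make no claim about the cost of evaluating the Gaussian penalty. For nonlinear constraints, we leave open the logarithmic gap between $d$ and $d'$ and the exact order of $L_{\rm any}$ in the coupled case.
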